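\documentclass[authoryear,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{On Equally Weighted Integration Methods of Arbitrary Size and Arbitrary Order}
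\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi$ be a distribution on $[0,1]^s$ whose density is bounded above and away from zero, but need not be continuous. For every $N\geq3$ we construct $N$ random points, each with law $\pi$, whose unweighted average estimates $\int\varphi\,\dd\pi$ with root mean square error $\bigO(N^{-\alpha-1/2})$, up to a power of $\log N$, whenever $\varphi$ has square integrable mixed derivatives of integer order $\alpha\geq1$. The exponent is optimal, no periodicity is assumed, and the same points serve for all $\alpha$. In weighted spaces with product weights $\bigO(j^{-\alpha})$ the error is $\bigO(N^{-\alpha-1/2+\zeta})$ for every $\zeta>0$, uniformly in $s$ for given bounds on the density. For square integrable $\varphi$ the variance is at most $1+o(1)$ times that of Monte Carlo. All but $o(N)$ of the points are independent draws from $\pi$. The others are selected in polynomial time, given the integrals under $\pi$ of certain splines, from pairs of increasingly close candidates. The point sets are not nested in $N$. We deduce deterministic equal weight rules with error $\bigO(N^{-\alpha+\zeta})$ and, for smooth state space models with transition densities bounded above and below and likelihoods bounded below, an unbiased likelihood estimate of high order for any number of particles.
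\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that the integral $\pi(\varphi)=\int\varphi\,\dd\pi$, with $\pi$ a probability measure on $[0,1]^s$, is to be estimated by the average $I(P^N,\varphi)=N^{-1}\sum_{n=1}^N\varphi(\bx^n)$ over a random point set $P^N=\{\bx^n\}_{n=1}^N$. Independent draws from $\pi$ give the variance $\sigma^2/N$, where $\sigma^2=\pi(\varphi^2)-\pi(\varphi)^2$. When $\pi$ is the Lebesgue measure and $N=b^m$, scrambled nets in base $b$ do much better. Their variance is $o(N^{-1})$ for all $\varphi\in L^2$, is at most a constant times $\sigma^2/N$, and is $\bigO(N^{-3}(\log N)^{s-1})$ for smooth $\varphi$ \citep{Owen1997a,Owen1997b,Owen1998}. The higher order scrambled nets of \citet{Dick2011} bring it down to $N^{-2\alpha-1}$, up to logarithms, for integrands of mixed smoothness $\alpha$. No method has a better exponent, even for $s=1$ \citep{Bakhvalov}.

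In practice $N$ is often dictated by a budget. Motivated by sequential quasi-Monte Carlo \citep{SQMC}, \citet{Gerber2015} asked what remains of these properties when $N$ is arbitrary. He showed that the first $N$ points of a scrambled $(t,s)$-sequence always give the rate $o(N^{-1})$, and give $\bigO(N^{-2})$ for smooth integrands. The second rate cannot be improved uniformly in $N$ by averages along a single sequence \citep{Owen2016}. This obstruction says nothing about point sets built separately for each $N$. One may therefore ask whether a free choice of $N$ is compatible with equal weights and with convergence of arbitrarily high order.

The usual constructions meet some of these requirements at the expense of the others. With unequal weights, compound rules reach high order for all $N$ \citep{HKKN,Matiukha}, the randomized Frolov rule attains $N^{-2\alpha-1}$ for all $\alpha$ without logarithms \citep{Ullrich2017}, and positive rules of high order exist for general measures \citep{Neumayer}. Interlaced polynomial lattice rules admit bounds that are free of the dimension \citep{GodaDick}, and medians of randomized nets adapt to $\alpha$ \citep{Pan}, but both rely on nets with $b^m$ points. Lattice rules need periodicity in general to go beyond the second order offered by the tent transformation \citep{GSY}, and \citet{KKNU} obtain the optimal randomized exponent by making $N$ random. Stratified designs exist for all $N$, with a variance of order $N^{-1-2/s}$ \citep{HeOwen,Roy}. Finally, discrepancy methods give equal weight rules without algebraic structure, in some cases for non-uniform $\pi$. The error bounds of \citet{ABN}, \citet{DwivediMackey}, \citet{BansalJiang} and \citet{EJJ} are however of order $N^{-1}$ at best. See also \citet{Ercan} for equal weight rules with exact marginals obtained by vector balancing.

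The aim of this paper is to show that all the requirements can be met together, and not only for the Lebesgue measure $\lambda$. We assume that, for some $\varrho\geq1$,
\begin{equation}\label{eq:dens}
\varrho^{-1}\leq \dd\pi/\dd\lambda\leq\varrho .
\end{equation}
For every $N\geq 3$ we construct a point set whose points have law $\pi$ and whose variance is $N^{-2\alpha-1}$, up to logarithms, on the non-periodic Sobolev space of mixed smoothness $\alpha$, for all integers $\alpha\geq1$ at once (Theorem~\ref{thm:smooth}). The same point set obeys bounds independent of $s$ in weighted spaces, and its variance never exceeds $(1+o(1))\sigma^2/N$. Since the density may be nowhere continuous, the usual change of variables does not reduce this problem to the uniform case. For such targets we know of no earlier equal weight rule with these rates, even along a subsequence of sizes.

The result comes from a general statement (Theorem~\ref{thm:main}). A scrambled net integrates a large space of Haar functions exactly, and is not much worse than Monte Carlo on the orthogonal complement. We reproduce this behaviour, up to a negligible remainder, for any space $V$ that admits what we call a ladder of couplings, and for any $N$ that exceeds a parameter $K\geq\dim V$ of the ladder by logarithmic factors. In our application $K$ is within logarithmic factors of $\dim V$. Exact equal weight rules of every large size exist on path-connected spaces \citep{SZ}, and their optimal order of size is known on spheres \citep{BRV}. The general bound of \citet{Kane} is essentially quadratic in $\dim V$ for the spaces needed here, and it gives no control of the error outside $V$.

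The construction reserves a few of the $N$ places for points that have two candidate positions. The choices in one group of pairs are biased so as to cancel, on average, the current error on $V$. The noise created by these choices is cancelled by a second group of closer pairs, and so on. This combines familiar ideas: balanced sampling \citep{DevilleTille}, randomized rounding \citep{RT}, the use of small differences for fine corrections \citep{KK}, absorbers \citep{RRS}, and the stability of least squares on random points \citep{CDL}. What we add is a way to chain them at nearly linear size while keeping the law of each point exact.

Section~\ref{sec:back} fixes the notation and recalls the tools we use. Section~\ref{sec:res} describes the construction and states the error bounds. Section~\ref{sec:seq} applies them to particle filtering, where the target itself depends on $N$, and Section~\ref{sec:conc} discusses the limits of the results. The two longer proofs are in the appendix.

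\section{Background}\label{sec:back}

We write $\|\cdot\|_\pi$ and $\var_\pi$ for the norm and the variance in $L^2(\pi)$, $|\cdot|$ for the Euclidean norm and $\preceq$ for the order of symmetric matrices. Under \eqref{eq:dens}, $\varrho^{-1}\var_\lambda\leq\var_\pi\leq\varrho\var_\lambda$. For a vector $\bk$ of non-negative integers, $u(\bk)=\{j:k_j>0\}$.

For an integer $\alpha\geq1$ and a real $\gamma>0$, the Sobolev space $\mathcal H^\alpha$ of mixed smoothness $\alpha$ on $[0,1]^s$ is given the norm
\begin{equation}\label{eq:norm}
\|\varphi\|_{\alpha,\gamma}^2=\sum_{u\subseteq\{1,\dots,s\}}\Phi_u,\qquad
\Phi_u=\prod_{j\in u}\big(\gamma j^{-\alpha}\big)^{-2}\sum_{\bk\in\{0,\dots,\alpha\}^s:\ u(\bk)=u}\|\partial^{\bk}\varphi\|_\lambda^2 .
\end{equation}
For fixed $s$ this is equivalent to the usual unweighted norm. As $\gamma$ is arbitrary, bounds in this norm cover all product weights $\gamma_j=\bigO(j^{-\alpha})$, and in particular all non-increasing weights with $\sum_j\gamma_j^{1/\alpha}<\infty$.

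Two concentration inequalities are needed. The first is a special case of \citet[Theorem 1.1]{Tropp} and the second follows from \citet[Theorem 1.6]{Freedman}.

\begin{lem}[Matrix Chernoff inequality]\label{lem:chernoff}
Let $v_1,\dots,v_n$ be i.i.d.\ vectors in $\mathbb R^M$ with $\E[v_1v_1^\top]=\Id$ and $|v_1|^2\leq R$ almost surely. Then $\frac n2\Id\preceq\sum_iv_iv_i^\top\preceq2n\,\Id$ with probability at least $1-2Me^{-n/(8R)}$.
\end{lem}

\begin{lem}[Freedman's inequality]\label{lem:freedman}
Let $(S_k)$ be a martingale with $S_0=0$. Assume that, almost surely, its increments are bounded by $b$ in absolute value and their conditional variances sum to at most $v$. Then $\PP(\max_k|S_k|\geq t)\leq2\exp\{-t^2/(2v+2bt)\}$ for $t>0$.
\end{lem}

Lastly, a polynomial $g$ of degree at most $r$, with $r\geq1$, satisfies on any interval $J$
\begin{equation}\label{eq:poly}
\sup_Jg^2\leq\frac{4r^2}{|J|}\int_Jg^2,\qquad \sup_J|g'|\leq\frac{2r^2}{|J|}\sup_J|g| .
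\end{equation}
The first inequality follows from the Legendre expansion of $g$ and the second is Markov's inequality \citep[Chapter 4]{DeVoreLorentz}.

\section{Quadratures based on balanced samples of arbitrary size}\label{sec:res}

\subsection{Error bounds}\label{sub:gen}

In this subsection $\pi$ is a probability measure on an arbitrary measurable space. Let $V$ be the span of bounded functions $F_1,\dots,F_M$ that are centred and orthonormal in $L^2(\pi)$, and let $F=(F_1,\dots,F_M)^\top$. A coupling is the law of a pair $(\by,\bz)$ whose two components have law $\pi$.

\begin{defn}\label{def:ladder}
Let $K,A\geq1$ and $L\geq2$. Given couplings $\nu_1,\dots,\nu_L$, put
$$
\cE_l(p)=\frac12\int\big(p(\by)-p(\bz)\big)^2\nu_l(\dd\by,\dd\bz).
$$
They form a $(K,A)$-\emph{ladder} for $V$ if $\nu_1=\nu_2=\pi\otimes\pi$ and, for all $p\in V$,
\begin{align}
\cE_{l-1}(p)&\leq A\,\cE_l(p), && 2\leq l\leq L,\label{eq:L1}\\
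\big(p(\by)-p(\bz)\big)^2&\leq K\,\cE_l(p)\quad\nu_l\text{-almost everywhere}, &&1\leq l\leq L.\label{eq:L2}
\end{align}
\end{defn}

One should think of the two points of a pair as getting closer when $l$ increases, so that $\cE_L$ is very small. Condition \eqref{eq:L1} prevents this from happening too quickly, and \eqref{eq:L2} says that no single pair has too much influence.

Algorithm~\ref{alg} draws pairs $(\by_{l,i},\bz_{l,i})$ from $\nu_l$ and keeps one point of each pair, according to a sign $\chi_{l,i}$. For a scalar or vector function $f$, let
$$
\bar f_{l,i}=\tfrac12\big(f(\by_{l,i})+f(\bz_{l,i})\big),\qquad
\Delta f_{l,i}=\tfrac12\big(f(\by_{l,i})-f(\bz_{l,i})\big).
$$
The value of $f$ at the retained point is then $\bar f_{l,i}+\chi_{l,i}\Delta f_{l,i}$. Let $\Sigma_l=\E[\Delta F_{l,1}\Delta F_{l,1}^\top]$, which is positive definite by \eqref{eq:L1}. The task of level $l$ is to cancel the sum of an ordered list $\Xi_l$ of vectors. With $e_{l,i}$ the rounding errors defined in the algorithm,
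\begin{itemize}
\item $\Xi_1$ consists of $F(\bx^1),\dots,F(\bx^{n_0})$ and of all the $\bar F_{l,i}$ with $l\geq2$;
\item $\Xi_2$ consists of the $\bar F_{1,i}$, followed by the $e_{1,i}$;
\item for $l\geq3$, $\Xi_l$ consists of the $e_{l-1,i}$.
\end{itemize}
The \emph{stopped sum} of a finite list of real numbers is its first partial sum of absolute value larger than $1/2$, or its total if there is no such partial sum.

\begin{algorithm}[ht]
\caption{Balanced sample of size $N$, with parameter $\varepsilon\in(0,1]$\label{alg}}
\begin{algorithmic}[1]
\State Set $\theta=\varepsilon^2/(121A)$, $n_l=\lceil\theta N(2^{-l}+L^{-1})\rceil$ for $1\leq l\leq L$, and $n_0=N-\sum_{l=1}^Ln_l$
\State\label{step:draw} Draw independently $\bx^1,\dots,\bx^{n_0}\sim\pi$ and $(\by_{l,i},\bz_{l,i})\sim\nu_l$ for $1\leq l\leq L$, $1\leq i\leq n_l$
\For{$l=1,\dots,L$}
\State Set $G_l=\sum_i\Delta F_{l,i}\Delta F_{l,i}^\top$ and $\Omega_l=\{\frac12n_l\Sigma_l\preceq G_l\preceq2n_l\Sigma_l\}$
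\State Set $a_{l,i}=G_l^{-1}\Delta F_{l,i}$ if $\Omega_l$ holds, and $a_{l,i}=0$ otherwise
\State Let $c_{l,i}$ be the stopped sum of the list $(-a_{l,i}^\top\xi)_{\xi\in\Xi_l}$
\State Draw conditionally independent signs $\chi_{l,i}\in\{-1,1\}$ with means $c_{l,i}$
\State Keep $\by_{l,i}$ if $\chi_{l,i}=1$ and $\bz_{l,i}$ otherwise, and set $e_{l,i}=\ind_{\Omega_l}(\chi_{l,i}-c_{l,i})\Delta F_{l,i}$
\EndFor
\State \textbf{return} $P^N$, made of $\bx^1,\dots,\bx^{n_0}$ followed by the retained points
\end{algorithmic}
\end{algorithm}

If $\Omega_l$ holds and no sum is stopped early, then $\sum_ic_{l,i}\Delta F_{l,i}=-\sum_{\xi\in\Xi_l}\xi$, as desired. Two features of the algorithm serve to make the marginal laws exact. No level cancels its own midpoints $\bar F_{l,i}$, which is why the ladder starts with two identical couplings. Also, $c_{l,i}$ is kept in $[-1,1]$ by stopping a martingale, which preserves its mean whereas truncation would not.

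The next theorem underlies all our results. Its proof is given in \ref{app:main}.

\begin{thm}\label{thm:main}
Let $\nu_1,\dots,\nu_L$ be a $(K,A)$-ladder for $V$, let $\varepsilon,\delta\in(0,1]$, and let $N$ be any positive integer such that
\begin{equation}\label{eq:size}
N\geq C_0\,A^3\varepsilon^{-4}KL\log(2N/\delta),\qquad C_0=768\cdot121^2 .
\end{equation}
Then Algorithm~\ref{alg} is almost surely well defined, $n_0\geq(1-\varepsilon^2)N$, and each point of $P^N$ has law $\pi$. Moreover, let $\varphi\in L^2(\pi)$ and write $\varphi=\pi(\varphi)+p+g$, with $p$ the orthogonal projection of $\varphi$ on $V$. Then
$$
\bigg\{\E\Big[\Big(I(P^N,\varphi)-\pi(\varphi)-\frac1N\sum_{n=1}^{n_0}g(\bx^n)\Big)^2\Big]\bigg\}^{1/2}
\leq\frac{\varepsilon\|g\|_\pi+\cE_L(p)^{1/2}+\delta\|p\|_\pi}{N^{1/2}} .
$$
In particular,
\begin{equation}\label{eq:var}
\var\big(I(P^N,\varphi)\big)\leq\frac1N\Big\{(1+\varepsilon)\|g\|_\pi+\cE_L(p)^{1/2}+\delta\|p\|_\pi\Big\}^2 .
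\end{equation}
\end{thm}

Thus, when $\varepsilon$, $\delta$ and $\cE_L$ are small, the plain average behaves like a Monte Carlo estimate that uses all of $V$ as control variates with the optimal coefficients. Condition \eqref{eq:size} involves the magnitude of $N$ only, and not its arithmetic. Given the draws of Step~\ref{step:draw}, the values of $F$ at these draws and the matrices $\Sigma_l$, the algorithm takes $\bigO(N^2M)$ arithmetic operations.

\subsection{Error rate for smooth integrands}\label{sub:smooth}

We return to $[0,1]^s$ and assume \eqref{eq:dens}. The Haar functions are of no use here, because the number of points in a dyadic box is an integer while $N$ times its probability is generally not. We work with continuous splines whose degree grows slowly with the resolution.

Let $U_0$ be the space of constants on $[0,1]$ and $\kappa_0=1$. For $m\geq1$, set
$$
r_m=\lceil\log_2(m+1)\rceil,\qquad\kappa_m=1536\,r_m^4\,2^m,
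$$
and let $U_m$ be the space of continuous functions that are polynomials of degree at most $r_m$ on each dyadic interval of length $2^{-m}$. These spaces are nested. Let $Z_0=U_0$, and let $Z_m$ be the orthogonal complement of $U_{m-1}$ in $U_m$ for the Lebesgue measure. Then $L^2(\lambda)$ is the orthogonal sum of the spaces $Z_\mm=\bigotimes_jZ_{m_j}$, $\mm\in\{0,1,\dots\}^s$, and we call $\Pi_\mm$ the projection on $Z_\mm$. Define
$$
w(\mm)=\prod_{j\in u(\mm)}j\,2^{m_j},\qquad\kappa(\mm)=\prod_{j=1}^s\kappa_{m_j},
$$
and, for an integer $T\geq1$,
$$
W_T=\bigoplus_{w(\mm)\leq T}Z_\mm,\qquad
B_T=\sum_{w(\mm)\leq T}|u(\mm)|\,\kappa(\mm),\qquad
d_T=\max_{w(\mm)\leq T}|u(\mm)| .
$$
Note that $d_T\leq\min(s,\log_2T)$, and that $B_T\geq\kappa_{\lfloor\log_2T\rfloor}\geq T$ when $T\geq2$. The following ladder is constructed explicitly in \ref{app:ladder}.

\begin{prop}\label{prop:ladder}
Assume \eqref{eq:dens} and let $T\geq2$ and $L\geq3$. The space $V=\{p\in W_T:\pi(p)=0\}$ has a $(K,A)$-ladder of length $L$ with $K=\varrho\,d_TB_T$ and $A=16\varrho^2d_T$, such that $\cE_L(p)\leq4^{3-L}K^3\|p\|_\pi^2$ for all $p\in V$.
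\end{prop}

For $N\geq3$ we now fix
$$
\varepsilon_N=(\log N)^{-1/16},\qquad\delta_N=\exp\{-(\log N)^{5/4}\},\qquad L_N=3+\lceil\log_2(N^2/\delta_N)\rceil .
$$
Let $T_N$ be the largest $T\geq2$ for which \eqref{eq:size} holds with these values and the ladder of Proposition~\ref{prop:ladder}, and let $P^N_\pi$ be the corresponding output of Algorithm~\ref{alg}. If there is no such $T$, set $T_N=1$ and let $P^N_\pi$ consist of $N$ independent draws from $\pi$. This definition involves neither $\alpha$ nor $\gamma$.

\begin{thm}\label{thm:smooth}
Assume \eqref{eq:dens} and let $N\geq3$. Each point of $P^N_\pi$ has law $\pi$, at least $(1-\varepsilon_N^2)N$ of the points are mutually independent, and the following bounds hold.
\begin{enumerate}
\item For all $\varphi\in L^2(\pi)$,
$$
\var\big(I(P_\pi^N,\varphi)\big)\leq(1+\varepsilon_N+2\delta_N)^2\,\frac{\sigma^2}{N},
$$
and this variance is $o(N^{-1})$ for fixed $\pi$ and $\varphi$.
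\item For all integers $\alpha\geq1$ and all $\varphi\in\mathcal H^\alpha$,
$$
\var\big(I(P_\pi^N,\varphi)\big)\leq C\,N^{-2\alpha-1}(\log N)^{(2\alpha+1)(s+2)}\,\|\varphi\|_{\alpha,1}^2,
$$
where $C$ depends only on $(\alpha,s,\varrho)$.
\item For all integers $\alpha\geq1$, all $\gamma,\zeta>0$ and all $\varphi\in\mathcal H^\alpha$,
$$
\var\big(I(P_\pi^N,\varphi)\big)\leq C\,N^{-2\alpha-1+\zeta}\,\|\varphi\|_{\alpha,\gamma}^2,
$$
where $C$ depends only on $(\alpha,\gamma,\zeta,\varrho)$, and not on $s$.
\end{enumerate}
\end{thm}

\begin{proof}
The claims on the law of the points come from Theorem~\ref{thm:main}. If $T_N\geq2$, then \eqref{eq:size} gives $K\leq N$, so that $\cE_L(p)\leq\delta_N^2\|p\|_\pi^2$ by the choice of $L_N$. Hence \eqref{eq:var} yields
\begin{equation}\label{eq:master}
\var\big(I(P^N_\pi,\varphi)\big)\leq\frac1N\Big\{(1+\varepsilon_N)\inf_{p\in W_{T_N}}\|\varphi-p\|_\pi+2\delta_N\sigma\Big\}^2,
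\end{equation}
and this is also true if $T_N=1$. The inequality in part 1 follows.

We next bound $T_N$ from below. For an absolute constant $C_1$, condition \eqref{eq:size} holds as soon as
\begin{equation}\label{eq:suff}
C_1\varrho^7d_T^4B_T(\log N)^{11/4}\leq N .
\end{equation}
For $t>1$ we have, whatever the value of $s$,
\begin{equation}\label{eq:St}
\sum_\mm\kappa(\mm)w(\mm)^{-t}\leq S_t:=\prod_{j\geq1}\Big(1+j^{-t}\sum_{m\geq1}\kappa_m2^{-tm}\Big)<\infty .
\end{equation}
Thus $d_T^4B_T\leq S_tT^t(\log_2T)^5$. Taking $t$ close to one in \eqref{eq:suff}, we find for each $\zeta>0$ a constant $c(\zeta,\varrho)>0$ such that
\begin{equation}\label{eq:TN}
T_N\geq c(\zeta,\varrho)\,N^{1-\zeta}.
\end{equation}
Since $\bigcup_TW_T$ is dense in $L^2(\pi)$, this completes part 1. For fixed $s$, at most $(i+1)^{s-1}$ vectors $\mm$ have $\sum_jm_j=i$, and each of them has $2^i\leq w(\mm)\leq s!\,2^i$. Therefore $B_T=\bigO(T(\log T)^{s-1}(\log\log T)^{4s})$, and \eqref{eq:suff} shows that
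\begin{equation}\label{eq:TNs}
N(\log N)^{-s-2}\leq T_N\leq N
\end{equation}
for all $N$ above a threshold that depends only on $(s,\varrho)$.

It remains to control the approximation error. There is a constant $C_\alpha$ such that, in dimension one and for $m\geq1$,
$$
\|\Pi_mg\|_\lambda^2\leq\inf_{p\in U_{m-1}}\|g-p\|_\lambda^2\leq C_\alpha4^{-\alpha m}\sum_{k=1}^\alpha\|g^{(k)}\|_\lambda^2 .
$$
If $m\geq2$ and $r_{m-1}\geq\alpha$, this is the standard bound for continuous piecewise Lagrange interpolation of degree $\alpha$. For the finitely many other $m$ it follows from Poincar\'e's inequality. We apply it in each coordinate $j\in u=u(\mm)$, and use in the other coordinates that $\Pi_0$ is a contraction. With $\Phi_u$ as in \eqref{eq:norm}, this gives
\begin{equation}\label{eq:jackson}
\|\Pi_\mm\varphi\|_\lambda^2\leq(C_\alpha\gamma^2)^{|u|}\,w(\mm)^{-2\alpha}\,\Phi_u .
\end{equation}
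Consequently, for $0<t<2\alpha$,
\begin{equation}\label{eq:embed}
\sum_\mm w(\mm)^t\|\Pi_\mm\varphi\|_\lambda^2\leq\sum_u\Phi_u\prod_{j\in u}\frac{C_\alpha\gamma^2j^{t-2\alpha}}{2^{2\alpha-t}-1}\leq C(\alpha,\gamma,t)\,\|\varphi\|_{\alpha,\gamma}^2,
\end{equation}
because only finitely many $j\geq1$ give a factor larger than one. Now
$$
\inf_{p\in W_T}\|\varphi-p\|_\pi^2\leq\varrho\sum_{w(\mm)>T}\|\Pi_\mm\varphi\|_\lambda^2 .
$$
By \eqref{eq:embed} the last sum is at most $C(\alpha,\gamma,t)T^{-t}\|\varphi\|_{\alpha,\gamma}^2$. By \eqref{eq:jackson} and the count above it is also at most $C(\alpha,s)T^{-2\alpha}(\log 2T)^{s-1}\|\varphi\|^2_{\alpha,1}$. Finally, $\sigma^2\leq\varrho\|\varphi\|_{\alpha,\gamma}^2$ and $\delta_N$ decreases faster than any power of $N$. Part 3 then follows from \eqref{eq:master} and \eqref{eq:TN}, with $t$ close to $2\alpha$. Part 2 follows from \eqref{eq:master} and \eqref{eq:TNs}, the values of $N$ below the threshold being covered by part 1.
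\end{proof}

The lower bound in \eqref{eq:dens} cannot simply be dropped. Let $\pi$ be uniform on $[0,1/3]\cup[2/3,1]$, and let $\varphi$ be a smooth function equal to $0$ on the first interval and to $1$ on the second. If $N$ is odd, any $N$ points of the support of $\pi$ give an error of at least $1/(2N)$.

By selecting a good realization of $P^N_\pi$ we obtain a higher order counterpart of low discrepancy point sets for non-uniform measures.

\begin{cor}\label{cor:det}
Assume \eqref{eq:dens}. For every $N\geq3$ there is a deterministic family $Q^N$ of $N$ points such that, for all integers $\alpha\geq1$, all $\gamma,\zeta>0$ and all continuous $\varphi\in\mathcal H^\alpha$,
$$
|I(Q^N,\varphi)-\pi(\varphi)|\leq C\,N^{-\alpha+\zeta}\,\|\varphi\|_{\alpha,\gamma},
$$
where $C$ depends only on $(\alpha,\gamma,\zeta,\varrho)$.
\end{cor}

\begin{proof}
Let $Y_\mm=\sum_\psi(I(P^N_\pi,\psi)-\pi(\psi))^2$, where $\psi$ runs over a $\lambda$-orthonormal basis of $Z_\mm$. There are at most $\kappa(\mm)$ terms. By \eqref{eq:master}, $\E Y_\mm\leq16\varrho\kappa(\mm)/N$, with an extra factor $\delta_N^2$ if $w(\mm)\leq T_N$. Put $Y(t)=\sum_\mm w(\mm)^{-t}Y_\mm$. For $1<t'<t$, \eqref{eq:St} gives
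$$
\E Y(t)\leq16\varrho\,S_{t'}N^{-1}\big(\delta_N^2+T_N^{t'-t}\big).
$$
So, by \eqref{eq:TN}, $\E Y(t)\leq C(t,\zeta,\varrho)N^{-t+\zeta}$ for all $t>1$ and $\zeta>0$. Enumerate the rational pairs with $t>1$ and $\zeta>0$ as $(t_i,\zeta_i)_{i\geq1}$. By Markov's inequality, with probability at least $1/2$ we have $Y(t_i)\leq2^{i+1}C(t_i,\zeta_i,\varrho)N^{-t_i+\zeta_i}$ for all $i$. Let $Q^N$ be such a realization.

By \eqref{eq:poly}, $\sup|\Pi_\mm\varphi|\leq\kappa(\mm)^{1/2}\|\Pi_\mm\varphi\|_\lambda$. Hence \eqref{eq:St}, \eqref{eq:embed} and the Cauchy--Schwarz inequality show that $\sum_\mm\Pi_\mm\varphi$ converges uniformly to $\varphi$. Therefore
$$
|I(Q^N,\varphi)-\pi(\varphi)|^2\leq\Big(\sum_\mm Y_\mm^{1/2}\|\Pi_\mm\varphi\|_\lambda\Big)^2\leq Y(t)\sum_\mm w(\mm)^t\|\Pi_\mm\varphi\|_\lambda^2 .
$$
We conclude by \eqref{eq:embed}, taking a rational $t<2\alpha$ close to $2\alpha$.
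\end{proof}

\section{Error rate for targets that depend on the quadrature size}\label{sec:seq}

The constants of Theorem~\ref{thm:smooth} depend on $\pi$ only through $\varrho$. The theorem therefore applies to random targets that change with $N$, such as the mixtures from which a particle filter samples.

Consider a Markov chain $(X_k)$ on $[0,1]^s$ with initial density $f_0$ and transition densities $f_k(\bx,\cdot)$, and let $\ell_k(\bx)$ be the likelihood of the $k$-th observation given $X_k=\bx$. The likelihood of the first $\tau$ observations is $\mathcal L=\E\prod_{k=0}^{\tau-1}\ell_k(X_k)$. Let $\pi_0$ have density $f_0$. For $k=0,\dots,\tau-1$, generate $P_k=\{\bx_k^n\}_{n=1}^N$ as $P^N_{\pi_k}$, using fresh randomness, and let $\pi_{k+1}$ have the density
$$
\by\mapsto\frac{\sum_n\ell_k(\bx_k^n)f_{k+1}(\bx_k^n,\by)}{\sum_n\ell_k(\bx_k^n)} .
$$
This is the bootstrap filter with balanced samples in place of independent ones. It estimates $\mathcal L$ by $\mathcal L^N=\prod_{k=0}^{\tau-1}I(P_k,\ell_k)$.

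\begin{prop}\label{prop:filter}
Assume that $\varrho^{-1}\leq f_k\leq\varrho$ and $\ell_k\geq\varrho^{-1}$ for all $k$. Assume also that, for an integer $\alpha\geq1$ and some $\gamma,D>0$, we have $\|\ell_k\|_{\alpha,\gamma}\leq D$ and $\|\ell_k(\cdot)f_{k+1}(\cdot,\by)\|_{\alpha,\gamma}\leq D$ for all $k$ and $\by$. Then, for all $N\geq3$, $\tau\geq1$ and $\zeta>0$,
$$
\E\mathcal L^N=\mathcal L,\qquad\var(\mathcal L^N/\mathcal L)\leq\big(1+CD^2N^{-2\alpha-1+\zeta}\big)^\tau-1,
$$
where $C$ depends only on $(\alpha,\gamma,\zeta,\varrho)$.
\end{prop}

\begin{proof}
Each $\pi_k$ satisfies \eqref{eq:dens}. We use the classical backward decomposition of the likelihood. Let $h_{\tau-1}=\ell_{\tau-1}$ and $h_k(\bx)=\ell_k(\bx)\int f_{k+1}(\bx,\by)h_{k+1}(\by)\dd\by$ for $k<\tau-1$. Then $\pi_0(h_0)=\mathcal L$ and $I(P_k,\ell_k)\,\pi_{k+1}(h_{k+1})=I(P_k,h_k)$, so that
$$
\frac{\mathcal L^N}{\mathcal L}=\prod_{k=0}^{\tau-1}\frac{I(P_k,h_k)}{\pi_k(h_k)} .
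$$
For $k<\tau-1$ we have $\|h_k\|_{\alpha,\gamma}\leq D\lambda(h_{k+1})$ by Minkowski's inequality, and $h_k\geq\varrho^{-2}\lambda(h_{k+1})$. Hence $\|h_k\|_{\alpha,\gamma}\leq\varrho^2D\,\pi_k(h_k)$, and this also holds for $k=\tau-1$. By Theorem~\ref{thm:smooth}, given $P_0,\dots,P_{k-1}$ the $k$-th factor has mean one and variance at most $CD^2N^{-2\alpha-1+\zeta}$. Both claims follow by conditioning successively.
\end{proof}

For these models the relative variance stays bounded for any $N$ of order at least $\tau^{1/(2\alpha+1-\zeta)}$, with $0<\zeta<1$. The corresponding bound for the bootstrap filter requires $N$ of order $\tau$ \citep{CDG}. This comparison counts particles and not running time, since a balanced sample costs much more than an independent one.

\section{Conclusion}\label{sec:conc}

For a target whose density is bounded above and away from zero, the loss of order that \citet{Gerber2015} found at arbitrary sample sizes disappears once the point sets are no longer required to be nested. For every $N\geq3$ there is an equally weighted sample with exact marginals such that:
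\begin{enumerate}
\item for square integrable functions, the variance is $o(N^{-1})$ and at most $1+o(1)$ times the Monte Carlo variance, the latter uniformly in the integrand and in the dimension;
\item for every integer order of mixed smoothness, the error has the optimal exponent;
\item in the weighted spaces \eqref{eq:norm}, exponents arbitrarily close to the optimal one hold with constants that do not depend on the dimension.
\end{enumerate}

These results concern rates, and we make no claim about performance at moderate $N$. The constant in \eqref{eq:size} is very large and the cost of Algorithm~\ref{alg} is nearly cubic. The algorithm also needs to sample from $\pi$ and to know the integrals under $\pi$ of the splines and of their products, which are explicit for the Lebesgue measure. Our powers of $\log N$ are not optimized. We do not know whether they can be removed for all $N$, as they can for the Lebesgue measure when unequal weights are allowed \citep{Ullrich2017}.

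\begin{thebibliography}{99}

\bibitem[Aistleitner et~al.(2018)]{ABN}
Aistleitner, C., Bilyk, D., Nikolov, A., 2018. Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2016. Springer, pp. 169--180.

\bibitem[Bakhvalov(1959)]{Bakhvalov}
Bakhvalov, N.~S., 1959. On the approximate calculation of multiple integrals. English translation in J. Complexity 31 (2015), 502--516.

\bibitem[Bansal and Jiang(2025)]{BansalJiang}
Bansal, N., Jiang, H., 2025. Quasi-Monte Carlo beyond Hardy--Krause. In: Proc. ACM-SIAM Symposium on Discrete Algorithms.

\bibitem[Bondarenko et~al.(2013)]{BRV}
Bondarenko, A., Radchenko, D., Viazovska, M., 2013. Optimal asymptotic bounds for spherical designs. Ann. of Math. 178, 443--452.

\bibitem[C\'erou et~al.(2011)]{CDG}
C\'erou, F., Del~Moral, P., Guyader, A., 2011. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. Ann. Inst. H. Poincar\'e Probab. Statist. 47, 629--649.

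\bibitem[Cohen et~al.(2013)]{CDL}
Cohen, A., Davenport, M.~A., Leviatan, D., 2013. On the stability and accuracy of least squares approximations. Found. Comput. Math. 13, 819--834.

\bibitem[Deville and Till\'e(2004)]{DevilleTille}
Deville, J.-C., Till\'e, Y., 2004. Efficient balanced sampling: the cube method. Biometrika 91, 893--912.

\bibitem[DeVore and Lorentz(1993)]{DeVoreLorentz}
DeVore, R.~A., Lorentz, G.~G., 1993. Constructive Approximation. Springer.

\bibitem[Dick(2011)]{Dick2011}
Dick, J., 2011. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. Ann. Statist. 39, 1372--1398.

\bibitem[Dwivedi and Mackey(2024)]{DwivediMackey}
Dwivedi, R., Mackey, L., 2024. Kernel thinning. J. Mach. Learn. Res. 25.

\bibitem[Ercan(2026)]{Ercan}
Ercan, E., 2026. Vector balancing in convex order. arXiv:2609.38228.

\bibitem[Ezeunala et~al.(2026)]{EJJ}
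Ezeunala, E., Jha, A.~V., Jiang, H., 2026. Quasi-Monte Carlo beyond Hardy--Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921.

\bibitem[Freedman(1975)]{Freedman}
Freedman, D.~A., 1975. On tail probabilities for martingales. Ann. Probab. 3, 100--118.

\bibitem[Gerber(2015)]{Gerber2015}
Gerber, M., 2015. On integration methods based on scrambled nets of arbitrary size. J. Complexity 31, 798--816. arXiv:1408.2773.

\bibitem[Gerber and Chopin(2015)]{SQMC}
Gerber, M., Chopin, N., 2015. Sequential quasi Monte Carlo. J. R. Statist. Soc. B 77, 509--579.

\bibitem[Goda and Dick(2015)]{GodaDick}
Goda, T., Dick, J., 2015. Construction of interlaced scrambled polynomial lattice rules of arbitrary high order. Found. Comput. Math. 15, 1245--1278.

\bibitem[Goda et~al.(2019)]{GSY}
Goda, T., Suzuki, K., Yoshiki, T., 2019. Lattice rules in non-periodic subspaces of Sobolev spaces. Numer. Math. 141, 399--427.

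\bibitem[He and Owen(2016)]{HeOwen}
He, Z., Owen, A.~B., 2016. Extensible grids: uniform sampling on a space filling curve. J. R. Statist. Soc. B 78, 917--931.

\bibitem[Hickernell et~al.(2012)]{HKKN}
Hickernell, F.~J., Kritzer, P., Kuo, F.~Y., Nuyens, D., 2012. Weighted compound integration rules with higher order convergence for all $N$. Numer. Algorithms 59, 161--183.

\bibitem[Kane(2015)]{Kane}
Kane, D.~M., 2015. Small designs for path-connected spaces and path-connected homogeneous spaces. Trans. Amer. Math. Soc. 367, 6387--6414.

\bibitem[Karmarkar and Karp(1982)]{KK}
Karmarkar, N., Karp, R.~M., 1982. The differencing method of set partitioning. Technical report, University of California, Berkeley.

\bibitem[Kritzer et~al.(2019)]{KKNU}
Kritzer, P., Kuo, F.~Y., Nuyens, D., Ullrich, M., 2019. Lattice rules with random $n$ achieve nearly the optimal $\bigO(n^{-\alpha-1/2})$ error independently of the dimension. J. Approx. Theory 240, 96--113.

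\bibitem[Matiukha et~al.(2026)]{Matiukha}
Matiukha, L., Ding, Y., Hickernell, F.~J., 2026. The quality of lattice sequences for arbitrary sample size. arXiv:2610.10543.

\bibitem[Neumayer et~al.(2026)]{Neumayer}
Neumayer, S., Sch\"afer, M., Ullrich, T., 2026. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

\bibitem[Owen(1997a)]{Owen1997a}
Owen, A.~B., 1997a. Monte Carlo variance of scrambled net quadrature. SIAM J. Numer. Anal. 34, 1884--1910.

\bibitem[Owen(1997b)]{Owen1997b}
Owen, A.~B., 1997b. Scrambled net variance for integrals of smooth functions. Ann. Statist. 25, 1541--1562.

\bibitem[Owen(1998)]{Owen1998}
Owen, A.~B., 1998. Scrambling Sobol' and Niederreiter--Xing points. J. Complexity 14, 466--489.

\bibitem[Owen(2016)]{Owen2016}
Owen, A.~B., 2016. A constraint on extensible quadrature rules. Numer. Math. 132, 511--518.

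\bibitem[Pan(2024)]{Pan}
Pan, Z., 2024. Automatic optimal-rate convergence of randomized nets using median-of-means. arXiv preprint.

\bibitem[Raghavan and Thompson(1987)]{RT}
Raghavan, P., Thompson, C.~D., 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 365--374.

\bibitem[R\"odl et~al.(2006)]{RRS}
R\"odl, V., Ruci\'nski, A., Szemer\'edi, E., 2006. A Dirac-type theorem for 3-uniform hypergraphs. Combin. Probab. Comput. 15, 229--251.

\bibitem[Roy(2026)]{Roy}
Roy, P.~T., 2026. LAT: a Latinized aperiodic tiling for any sample size. arXiv:2609.31593.

\bibitem[Seymour and Zaslavsky(1984)]{SZ}
Seymour, P.~D., Zaslavsky, T., 1984. Averaging sets: a generalization of mean values and spherical designs. Adv. Math. 52, 213--240.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J.~A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389--434.

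\bibitem[Ullrich(2017)]{Ullrich2017}
Ullrich, M., 2017. A Monte Carlo method for integration of multivariate smooth functions. SIAM J. Numer. Anal. 55, 1188--1200.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We start by putting Definition~\ref{def:ladder} in matrix form. For $p=v^\top F$ we have $\cE_l(p)=2v^\top\Sigma_lv$. Since $V$ has finite dimension, the null set in \eqref{eq:L2} can be chosen independently of $p$. Hence, almost surely,
\begin{equation}\label{eq:matrix}
\Sigma_1=\Sigma_2=\tfrac12\Id,\qquad\Sigma_{l-1}\preceq A\Sigma_l,\qquad\Delta F_{l,i}^\top\Sigma_l^{-1}\Delta F_{l,i}\leq K/2 .
\end{equation}
For $l=1$ the last bound reads $|F(\by)-F(\bz)|^2\leq K$. Averaging over $\bz$ gives $|F|^2\leq K$ almost everywhere, and so $M\leq K$.

Define
$$
\eta=\frac{16AKL}{\theta^2N},\qquad q=e^{-1/(12\eta)} .
$$
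Condition \eqref{eq:size} says that $1/\eta\geq48\log(2N/\delta)$. It implies
\begin{equation}\label{eq:q}
\eta\leq1/2,\qquad q\leq(\delta/2N)^4,\qquad\theta N\geq KL .
\end{equation}
From the definition of $n_l$ we then get
\begin{equation}\label{eq:n}
n_l\geq\frac{\theta N}{L}\ \ (l\geq1),\qquad n_1\geq\frac{\theta N}2,\qquad n_{l-1}\leq2n_l\ \ (l\geq2),\qquad\sum_{l=1}^Ln_l\leq4\theta N .
\end{equation}
In particular $n_0\geq(1-\varepsilon^2)N$, and every list $\Xi_l$ has at most $N$ terms. Lemma~\ref{lem:chernoff}, applied to the vectors $\Sigma_l^{-1/2}\Delta F_{l,i}$, gives
\begin{equation}\label{eq:Omega}
\PP(\Omega_l^c)\leq2Me^{-n_l/(4K)}\leq2Kq .
\end{equation}

Let $\cP_l$ be the $\sigma$-algebra generated by the pairs of level $l$. Let $\cF_l$ be generated by all the draws of Step~\ref{step:draw} and by the signs of levels $1,\dots,l$. Thus $\Omega_l$ and $a_{l,i}$ are $\cP_l$-measurable, and $c_{l,i}$ is $\cF_{l-1}$-measurable. Put
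$$
R_l=\sum_{\xi\in\Xi_l}\xi,\qquad c_{l,i}^*=-a_{l,i}^\top R_l,\qquad\beta_1=2N,\qquad\beta_l=6An_l\ \ (l\geq2).
$$
The following lemma contains the martingale part of the argument.

\begin{lem}\label{lem:mart}
For all $l$ and $i$ we have, almost surely, $|c_{l,i}|\leq1$ and
$$
\E[c_{l,i}\mid\cP_l]=0,\qquad\PP(c_{l,i}\neq c_{l,i}^*\mid\cP_l)\leq2q,\qquad|c_{l,i}-c_{l,i}^*|\leq N/2 .
$$
In addition, $\E[R_lR_l^\top\mid\cP_l]\preceq\beta_l\Sigma_l$.
\end{lem}

\begin{proof}
We argue by induction on $l$, so that the signs of the earlier levels are well defined. We first show that $\Xi_l$ is a martingale difference sequence, for a filtration whose initial $\sigma$-algebra contains $\cP_l$, and that its conditional covariance matrices sum to at most $\beta_l\Sigma_l$.

For $l=1$ the terms are centred, mutually independent and independent of $\cP_1$. There are at most $N$ of them, and each has covariance at most $\Id=2\Sigma_1$.

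For $l\geq3$, start from $\cF_{l-2}$ and reveal the signs of level $l-1$ one at a time. The vector $e_{l-1,i}$ has conditional mean zero and conditional covariance $\ind_{\Omega_{l-1}}(1-c_{l-1,i}^2)\Delta F_{l-1,i}\Delta F_{l-1,i}^\top$. These matrices sum to at most
$$
\ind_{\Omega_{l-1}}G_{l-1}\preceq2n_{l-1}\Sigma_{l-1}\preceq4An_l\Sigma_l .
$$

For $l=2$, start from all the draws of Step~\ref{step:draw} except the pairs of level 1, and reveal these pairs one at a time. Each $\bar F_{1,i}$ is independent of the past, centred, and has covariance $\frac12\Id=\Sigma_2$. At the end of this stage the filtration has reached $\cF_0$, and we reveal the signs of level 1 as in the previous case. The covariances sum to at most $n_1\Sigma_2+2n_1\Sigma_1\preceq6n_2\Sigma_2$.

This proves the claim, and with it the bound on $\E[R_lR_l^\top\mid\cP_l]$. Next, every $\xi\in\Xi_l$ satisfies $\xi^\top\Sigma_l^{-1}\xi\leq2AK$. For values of $F$ and for midpoints this follows from $|F|^2\leq K$. For rounding errors it follows from \eqref{eq:matrix} and $|\chi_{l-1,i}-c_{l-1,i}|\leq2$. On $\Omega_l$ we also have
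$$
a_{l,i}^\top\Sigma_la_{l,i}\leq\frac2{n_l}a_{l,i}^\top G_la_{l,i}=\frac2{n_l}\Delta F_{l,i}^\top G_l^{-1}\Delta F_{l,i}\leq\frac{2K}{n_l^2},
$$
while $a_{l,i}=0$ outside $\Omega_l$. The partial sums of $(-a_{l,i}^\top\xi)_{\xi\in\Xi_l}$ therefore form a martingale whose increments are bounded by $2A^{1/2}K/n_l$ and whose conditional variances sum to at most $2K\beta_l/n_l^2$. By \eqref{eq:n}, both quantities are at most $\eta$.

As $\eta\leq1/2$, the stopped sum lies in $[-1,1]$ and differs from the total by at most $N/2$. Its conditional mean is zero by optional stopping. Finally, Lemma~\ref{lem:freedman} with $t=1/2$ and $b=v=\eta$, applied conditionally on the initial $\sigma$-algebra, bounds the probability of stopping by $2q$.
\end{proof}

By Lemma~\ref{lem:mart} the algorithm is well defined and $\E[\chi_{l,i}\mid\cP_l]=\E[c_{l,i}\mid\cP_l]=0$. Given its pair, a retained point is thus equal to either candidate with probability $1/2$, and so it has law $\pi$. We now bound separately the contributions of $p$ and $g$, writing $\|X\|_2=(\E X^2)^{1/2}$.

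\medskip
\emph{The contribution of $p$.} Let $\Omega$ be the event that all the $\Omega_l$ hold and that $c_{l,i}=c_{l,i}^*$ for all $l$ and $i$. By \eqref{eq:q}, \eqref{eq:Omega} and Lemma~\ref{lem:mart}, $\PP(\Omega^c)\leq2KLq+2Nq\leq4Nq$. On $\Omega$ we have $\sum_ic_{l,i}\Delta F_{l,i}=-G_lG_l^{-1}R_l=-R_l$, and therefore
$$
\sum_{n=1}^NF(\bx^n)=\sum_{n=1}^{n_0}F(\bx^n)+\sum_{l,i}\bar F_{l,i}+\sum_{l,i}e_{l,i}-\sum_{l=1}^LR_l=\sum_ie_{L,i}.
$$
The last equality holds because each term of the first three sums, apart from the $e_{L,i}$, belongs to exactly one list. Let $p=v^\top F$. Given $\cF_{L-1}$ the $e_{L,i}$ are independent and centred, so
$$
\Big\|\sum_iv^\top e_{L,i}\Big\|_2^2\leq n_Lv^\top\Sigma_Lv\leq N\cE_L(p).
$$
On $\Omega^c$ we use $|p|\leq K^{1/2}\|p\|_\pi$. Since $4N^2Kq\leq\delta^2$ by \eqref{eq:q}, we obtain
\begin{equation}\label{eq:p}
\Big\|\sum_{n=1}^Np(\bx^n)\Big\|_2\leq\big(N\cE_L(p)\big)^{1/2}+NK^{1/2}(4Nq)^{1/2}\|p\|_\pi\leq N^{1/2}\big(\cE_L(p)^{1/2}+\delta\|p\|_\pi\big).
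\end{equation}

\medskip
\emph{The contribution of $g$.} By homogeneity we may take $\|g\|_\pi=1$, so that $\E[\bar g_{l,i}^2+(\Delta g_{l,i})^2]=1$. Write
$$
\sum_{n>n_0}g(\bx^n)=H'+H''+\sum_{l=1}^LH_l,
$$
where
$$
H'=\sum_{l,i}\bar g_{l,i}+\sum_{l,i}(\chi_{l,i}-c_{l,i})\Delta g_{l,i},\qquad
H''=\sum_{l,i}(c_{l,i}-c_{l,i}^*)\Delta g_{l,i},\qquad
H_l=\sum_ic_{l,i}^*\Delta g_{l,i}.
$$
In $H'$, the $\bar g_{l,i}$ are independent, centred and $\cF_0$-measurable, and the other terms are martingale differences starting from $\cF_0$. All the terms are thus orthogonal, and $\|H'\|_2^2\leq\sum_{l\geq1}n_l\leq4\theta N$.

By Lemma~\ref{lem:mart}, $\E[(c_{l,i}-c_{l,i}^*)^2\mid\cP_l]\leq N^2q$. As $\Delta g_{l,i}$ is $\cP_l$-measurable, the triangle inequality and \eqref{eq:q} give $\|H''\|_2\leq N^2q^{1/2}\leq1\leq(\theta N)^{1/2}$.

Let $b_l=\sum_i\Delta g_{l,i}\Delta F_{l,i}$, which is $\cP_l$-measurable. We have $H_l=0$ outside $\Omega_l$ and $H_l=-b_l^\top G_l^{-1}R_l$ on $\Omega_l$. On this event, Lemma~\ref{lem:mart} yields
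\begin{equation}\label{eq:Hl}
\E[H_l^2\mid\cP_l]\leq\beta_l\,b_l^\top G_l^{-1}\Sigma_lG_l^{-1}b_l\leq\frac{2\beta_l}{n_l}\,b_l^\top G_l^{-1}b_l .
\end{equation}
The number $b_l^\top G_l^{-1}b_l$ is the squared norm of an orthogonal projection of the vector $(\Delta g_{l,i})_i\in\mathbb R^{n_l}$, so it is at most $\sum_i(\Delta g_{l,i})^2$. Hence $\|H_l\|_2^2\leq12An_l$ for $l\geq2$. Moreover $H_l$ is $\cF_{l-1}$-measurable, and $\E[H_l\mid\cF_{l-2}]=0$ for $l\geq3$. The variables $H_2,\dots,H_L$ are therefore orthogonal, and
$$
\Big\|\sum_{l=2}^LH_l\Big\|_2^2\leq48A\theta N .
$$
For $l=1$ we use that $g$ is orthogonal to $V$. The components of a pair of level 1 are independent, so $\E[\Delta g_{1,i}\Delta F_{1,i}]=\frac12\pi(gF)=0$. Since $|\Delta F_{1,i}|^2\leq K/4$, it follows that $\E|b_1|^2\leq n_1K/4$. On $\Omega_1$ we have $G_1^{-1}\preceq(4/n_1)\Id$, and \eqref{eq:Hl} gives
$$
\|H_1\|_2^2\leq\frac{2\beta_1K}{n_1}\leq\frac{8K}{\theta}\leq\theta N,
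$$
the last step because $\eta\leq1$. Adding the four bounds,
\begin{equation}\label{eq:g}
\Big\|\sum_{n>n_0}g(\bx^n)\Big\|_2\leq\big(2+1+\sqrt{48}+1\big)(A\theta N)^{1/2}\leq11(A\theta N)^{1/2}=\varepsilon N^{1/2}.
\end{equation}

The first inequality of the theorem follows from \eqref{eq:p} and \eqref{eq:g}. Since $\|\sum_{n\leq n_0}g(\bx^n)\|_2=n_0^{1/2}\|g\|_\pi$, it implies \eqref{eq:var}. \qed

\subsection{Proof of Proposition \ref{prop:ladder}}\label{app:ladder}

We begin in dimension one. For $k\geq0$, let $\cJ_k$ be the family of intervals
$$
[\,i2^{-k-1},(i+2)2^{-k-1}\,]\cap[0,1],\qquad-1\leq i\leq2^{k+1}-1 .
$$
Up to endpoints, the even values of $i$ give a partition of $[0,1]$, and so do the odd values. Let $Q_k$ be the average of the two conditional expectation operators associated with these partitions. It is self-adjoint on $L^2(\lambda)$, fixes the constants, and has its spectrum in $[0,1]$.

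Let $\omega_k$ be the law of the pair obtained by choosing $J\in\cJ_k$ with probability $|J|/2$ and then drawing two independent uniform points in $J$. Both of its marginals are uniform. With $v_J(g)=\min_{c\in\mathbb R}\int_J(g-c)^2$, we have
$$
\cD_k(g):=\frac12\int\big(g(y)-g(z)\big)^2\omega_k(\dd y,\dd z)=\frac12\sum_{J\in\cJ_k}v_J(g)=\langle g,(\Id-Q_k)g\rangle_\lambda .
$$

\begin{lem}\label{lem:1d}
Let $k\geq0$ and $m\geq1$.
\begin{enumerate}
\item For $g\in L^2(\lambda)$, $\var_\lambda(g)\leq2\cD_0(g)$ and $\cD_k(g)\leq16\,\cD_{k+1}(g)$.
\item For $g\in U_m$, $\sup g^2\leq\kappa_m\|g\|_\lambda^2$ and $\cD_k(g)\leq4^{-k}\kappa_m^3\var_\lambda(g)$.
\item For $g\in U_m$, $J\in\cJ_k$ and $y,z\in J$, $(g(y)-g(z))^2\leq\kappa_m\cD_k(g)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first inequality of part 1 holds because $[0,1]\in\cJ_0$. For the second, note that the two short intervals at the ends of $\cJ_k$ belong to $\cJ_{k+1}$. Any other $J\in\cJ_k$ contains three members $J_1,J_2,J_3$ of $\cJ_{k+1}$, namely its left, middle and right halves. Let $\mu_i$ be the mean of $g$ on $J_i$ and $h=|J|/4$. Comparing $g$ with $\mu_i$ and with $\mu_2$ on $J_i\cap J_2$ gives $h(\mu_i-\mu_2)^2\leq2v_{J_i}+2v_{J_2}$ for $i=1,3$. Hence
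$$
v_J\leq\int_J(g-\mu_2)^2=\sum_{i\in\{1,3\}}\big(v_{J_i}+2h(\mu_i-\mu_2)^2\big)\leq8\,(v_{J_1}+v_{J_2}+v_{J_3}).
$$
A member of $\cJ_{k+1}$ lies in at most two members of $\cJ_k$, which proves part 1.

Let now $g\in U_m$ and $r=r_m$. By \eqref{eq:poly}, $\sup g^2\leq4r^22^m\|g\|_\lambda^2$ and $\sup(g')^2\leq16r^68^m\var_\lambda(g)$. Since $g$ is continuous and $|y-z|\leq2^{-k}$ under $\omega_k$, part 2 follows.

For part 3, put $h=2^{-k-1}$ and call a closed dyadic interval of length $h$ a cell. Each cell lies in exactly two members of $\cJ_k$, so $\cD_k(g)\geq\sum_Ev_E(g)$, the sum being over the cells. Each $J\in\cJ_k$ is the union of at most two adjacent cells. By continuity of $g$, it is thus enough to show that the oscillation $o_E$ of $g$ on a cell $E$ satisfies
\begin{equation}\label{eq:osc}
o_E^2\leq384\,r^42^m\sum_{E'}v_{E'}(g).
\end{equation}
Let $h_0=2^{-m}/(16r^2)$. If $h\geq h_0$, then $E$ is a union of intervals of length at least $h_0$ on which $g$ is a polynomial. Applying \eqref{eq:poly} to $g$ minus its mean on $E$ gives $o_E^2\leq16r^2v_E(g)/h_0=256r^42^mv_E(g)$.

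If $h<h_0$, then $E$ lies in a dyadic interval $J^*$ of length $2^{-m}$. Let $D$ be the maximum of $|g'|$ on $J^*$, so that $o_E\leq Dh$. By \eqref{eq:poly}, $|g''|\leq2r^22^mD$ on $J^*$. Hence $|g'|\geq D/2$ on a subinterval of $J^*$ of length $4h_0$. The cells contained in this subinterval have total length at least $2h_0$, and each of them has $v_{E'}(g)\geq(D/2)^2h^3/12$. Thus
$$
\sum_{E'}v_{E'}(g)\geq\frac{h_0D^2h^2}{24}\geq\frac{o_E^2}{384\,r^22^m}.
$$
This proves \eqref{eq:osc} in both cases.
\end{proof}

We pass to dimension $s$ and write $d=d_T$. Let $\omega_k^s$ be the law of $(\by,\bz)$ when the pairs $(y_j,z_j)$ are independent with law $\omega_k$, and let $Q_{k,j}$ be the operator $Q_k$ acting on coordinate $j$. Define
\begin{align*}
\cD_k^s(p)&=\frac12\int\big(p(\by)-p(\bz)\big)^2\omega_k^s(\dd\by,\dd\bz)=\Big\langle p,\Big(\Id-\prod_jQ_{k,j}\Big)p\Big\rangle_\lambda,\\
\cD_{k,j}(p)&=\langle p,(\Id-Q_{k,j})p\rangle_\lambda .
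\end{align*}
The quantity $\cD_{k,j}(p)$ is obtained by applying $\cD_k$ in coordinate $j$ and integrating over the others. The operators $Q_{k,j}$ commute and preserve each ANOVA subspace $\bigoplus_{u(\mm)=u}Z_\mm$, on which $Q_{k,j}=\Id$ for $j\notin u$. Numbers $q_j\in[0,1]$ satisfy
$$
1-\prod_{j\in u}q_j\leq\sum_{j\in u}(1-q_j)\leq|u|\Big(1-\prod_{j\in u}q_j\Big).
$$
The ANOVA components of $p\in W_T$ have $|u|\leq d$, so the spectral theorem gives
\begin{equation}\label{eq:tensor}
\cD_k^s(p)\leq\sum_j\cD_{k,j}(p)\leq d\,\cD_k^s(p).
\end{equation}
By part 1 of Lemma~\ref{lem:1d}, $Q_0$ has norm at most $1/2$ on centred functions, and then so does $\prod_jQ_{0,j}$. Together with \eqref{eq:tensor} and the second inequality of part 1, this yields, for $p\in W_T$,
\begin{equation}\label{eq:comp}
\cD_0^s(p)\leq\var_\lambda(p)\leq2\cD_0^s(p),\qquad\cD_k^s(p)\leq16d\,\cD_{k+1}^s(p).
\end{equation}

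We now bound the increments of $p\in W_T$. Fix $j$, and let $B_{T,j}$ be the sum of $\kappa(\mm)$ over the $\mm$ with $w(\mm)\leq T$ and $m_j>0$, so that $\sum_jB_{T,j}=B_T$. For an index $\mm'=(m_i)_{i\neq j}$ that can be completed to an $\mm$ with $w(\mm)\leq T$, let $m(\mm')$ be the largest admissible value of $m_j$. We can write
$$
p(\bx)=\sum_{\mm'}\sum_\psi g_\psi(x_j)\,\psi(\bx_{-j}),\qquad g_\psi\in U_{m(\mm')},
$$
where $\psi$ runs over a product orthonormal basis of $\bigotimes_{i\neq j}Z_{m_i}$. Orthonormality gives $\cD_{k,j}(p)=\sum_{\mm'}\sum_\psi\cD_k(g_\psi)$. By part 2 of Lemma~\ref{lem:1d}, $\sum_\psi\psi^2\leq\prod_{i\neq j}\kappa_{m_i}$ everywhere, for each $\mm'$.

Suppose that $\by$ and $\bz$ differ only in coordinate $j$, and that $y_j$ and $z_j$ lie in a common member of $\cJ_k$. The terms with $m(\mm')=0$ cancel in $p(\by)-p(\bz)$. Part 3 of Lemma~\ref{lem:1d} and the Cauchy--Schwarz inequality then give
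$$
\big(p(\by)-p(\bz)\big)^2\leq\Big(\sum_{\mm':\,m(\mm')>0}\kappa_{m(\mm')}\prod_{i\neq j}\kappa_{m_i}\Big)\cD_{k,j}(p)\leq B_{T,j}\,\cD_{k,j}(p).
$$
Suppose next that, for every $j$, $y_j$ and $z_j$ lie in a common member of $\cJ_k$. This holds $\omega_k^s$-almost surely. Changing one coordinate at a time and using \eqref{eq:tensor}, we get
\begin{equation}\label{eq:incr}
\big(p(\by)-p(\bz)\big)^2\leq\Big(\sum_j\big(B_{T,j}\cD_{k,j}(p)\big)^{1/2}\Big)^2\leq B_T\sum_j\cD_{k,j}(p)\leq dB_T\,\cD_k^s(p).
\end{equation}
For $k=0$ this applies to all $\by$ and $\bz$, because $[0,1]\in\cJ_0$.

We can now define the ladder. Let $\nu_1=\nu_2=\pi\otimes\pi$. For $3\leq l\leq L$, let $\nu_l$ be the sum of $\varrho^{-1}\omega_{l-3}^s$ and of the image of the non-negative measure $\pi-\varrho^{-1}\lambda$ under $\bx\mapsto(\bx,\bx)$. These are couplings, and
$$
\cE_1=\cE_2=\var_\pi,\qquad\cE_l=\varrho^{-1}\cD_{l-3}^s\quad(l\geq3).
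$$
By \eqref{eq:comp} we have, on $W_T$, $\cE_2\leq\varrho\var_\lambda\leq2\varrho^2\cE_3$ and $\cE_{l-1}\leq16d\,\cE_l$ for $l\geq4$. This is \eqref{eq:L1} with $A=16\varrho^2d$. For $l\geq3$, condition \eqref{eq:L2} with $K=\varrho dB_T$ follows from \eqref{eq:incr}. For $l\leq2$ it follows from \eqref{eq:incr} with $k=0$, since $\cD_0^s\leq\var_\lambda\leq\varrho\var_\pi$.

Finally, as a function of any one coordinate, $p\in V$ belongs to $U_m$ with $m=\lfloor\log_2T\rfloor$, and $\kappa_m\leq B_T$. The variances of $p$ in coordinate $j$, integrated over the other coordinates and summed over $j$, add up to $\sum_\mm|u(\mm)|\,\|\Pi_\mm p\|_\lambda^2\leq d\var_\lambda(p)$. By \eqref{eq:tensor} and part 2 of Lemma~\ref{lem:1d},
$$
\cE_L(p)\leq\varrho^{-1}4^{3-L}B_T^3\,d\,\var_\lambda(p)\leq4^{3-L}K^3\|p\|_\pi^2,
$$
which completes the proof. \qed

\end{document}
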